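\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\def\Reals{{\mathbb R}}
\def\Ex{{\mathbf E}}
\def\eps{\varepsilon}
\def\dif{\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A Direct Proof of the Variational Principles for Mirror Descent and Mirror Langevin Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuous-time mirror descent solves an infinite-horizon optimal stabilization problem whose value function is a Bregman divergence. Tzen, Raj, Raginsky, and Bach proved this by combining the Fenchel--Young inequality with Lyapunov's theorem on global asymptotic stability. This note gives a simpler proof, in which the stability theorem is replaced by one more application of the Fenchel--Young inequality. The proof uses no second derivatives, shows that the radial unboundedness hypothesis is redundant, and yields a convergence estimate. The companion result for mirror Langevin dynamics is obtained by solving a scalar linear equation, without a verification theorem.
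\end{abstract}

\section{Introduction}

The mirror descent flow
\begin{align}\label{eq:flow}
\dot x(t)=-\nabla f(y(t)),\qquad y(t)=\nabla\varphi^*(x(t))
\end{align}
of Nemirovski and Yudin \cite[Ch.~3]{NY} seeks the minimizer $\bar y$ of a convex objective $f:\Reals^n\to\Reals$ in a geometry set by a convex potential $\varphi$. Here $h^*(v):=\sup_z\{\langle v,z\rangle-h(z)\}$ denotes the conjugate of $h$. Building on the variational principle of Brezis and Ekeland \cite{BE}, Tzen, Raj, Raginsky, and Bach \cite{TRRB} found a running cost $q$ for which \eqref{eq:flow} is the cheapest way to steer the system $\dot x=u$ to $\bar x:=\nabla\varphi(\bar y)$. The least cost, starting from $x$, is the Bregman divergence $V(x):=D_{\varphi^*}(x,\bar x)$.

Their proof has two halves. The first rests on the Fenchel--Young inequality
\begin{align}\label{eq:FY}
\langle v,z\rangle\le h(z)+h^*(v),
\end{align}
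which shows that every control pays at least the amount by which it lowers $V$, and that mirror descent pays exactly this amount. The second shows that mirror descent converges to $\bar x$, and so belongs to the class of competitors. That half relies on Lyapunov's theorem \cite[Thm.~17]{Sontag}, for which a radial unboundedness assumption is made.

The extension to monotone games by Pan, Li, and Zhu \cite{PLZ1} likewise pairs \eqref{eq:FY} with a Lyapunov argument; see \cite{PLZ2} for a predictive variant. Chen, Georgiou, and Pavon \cite{CGP} characterize gradient flows through a different cost on a finite horizon, where convergence is not at issue. We know of no earlier proof of the theorem of \cite{TRRB} by another route.

In this note, we show that \eqref{eq:FY} also proves the second half.

\subsection{Brief summary of contributions}

After a translation that puts $\bar x$ and $\bar y$ at the origin, one has $V=\varphi^*$ and $q=f(y)+f^*(-u)$. Along \eqref{eq:flow},
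\begin{align*}
\frac{\dif}{\dif t}\big[tV(x)\big]\le\langle x,y\rangle-tf(y)\le t f^*(x/t).
\end{align*}
The right side tends to zero, because $x$ is bounded and $f^*$ vanishes to first order at the origin. Hence $V(x(t))\to0$. This line takes the place of Lyapunov's theorem and of the compactness argument behind it. It leads to a proof of the whole of \cite[Thm.~1]{TRRB} that needs fewer hypotheses.

We also prove the stochastic principle \cite[Thm.~3]{TRRB}. There we compute the expected cost of every admissible control with an integrating factor, in place of the Hamilton--Jacobi--Bellman equation and the verification theorem of \cite[\S VI.4]{FR}.

Several ingredients are not new. The first half of the deterministic proof is that of \cite{TRRB}, written in centered coordinates. Measuring progress by $V$ goes back to \cite{NY}. Time-weighted energies are standard in optimization \cite{KBB,AST}, where the weight usually multiplies the objective gap; we put it on the divergence. The duality between smoothness of a convex function and growth of its conjugate is classical \cite{AR}, as is the stochastic integrating factor \cite[\S5.6]{KS}.

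\section{The deterministic problem}

\subsection{Some preliminaries}\label{ssec:prelim}

As in \cite{TRRB}, let $f,\varphi:\Reals^n\to\Reals$ be strictly convex, with $|\nabla f(z)|\to\infty$ and $|\nabla\varphi(z)|\to\infty$ as $|z|\to\infty$, and let $\bar y$ be the minimizer of $f$. We take both functions to be $C^1$. The further assumptions of \cite{TRRB}, that $\varphi$ is $C^2$ and that $D_{\varphi^*}(\cdot,x')$ is radially unbounded, are not made. The Bregman divergence of a $C^1$ convex function $h$ is
\begin{align*}
D_h(z,z'):=h(z)-h(z')-\langle\nabla h(z'),z-z'\rangle .
\end{align*}
For such $h$, equality holds in \eqref{eq:FY} exactly when $v=\nabla h(z)$, since this is the condition for $z$ to maximize the concave function $\langle v,\cdot\rangle-h$.

We quote two textbook facts. Both are needed just to give meaning to \eqref{eq:flow}.
\begin{itemize}
\item \textit{Legendre duality} \cite[\S\S25--26]{Rock}. If $h:\Reals^n\to\Reals$ is $C^1$ and strictly convex, and $|\nabla h(z)|\to\infty$ as $|z|\to\infty$, then $h^*$ is finite and $C^1$, and $\nabla h$ is a bijection of $\Reals^n$ with inverse $\nabla h^*$.
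\item \textit{Peano's theorem} \cite[Ch.~II]{Hartman}. A continuous vector field on $\Reals^n$ has a maximal forward solution from each point, and a bounded maximal solution is defined for all $t\ge0$.
\end{itemize}
Throughout, $y$ stands for $\nabla\varphi^*(x)$, and $\bar x:=\nabla\varphi(\bar y)$. The mirror descent feedback is the continuous map $k(x):=-\nabla f(y)$.

\subsection{Infinite-horizon optimal stabilizing controls}

A control is a measurable, locally essentially bounded map $u:[0,\infty)\to\Reals^n$. Its trajectory from $x_0$ is $x(t)=x_0+\int_0^tu(s)\,\dif s$, and it is \textit{stabilizing} at $x_0$ if $x(t)\to\bar x$. The problem posed in \cite{TRRB} is to minimize, among stabilizing controls,
\begin{align*}
J_\infty(x_0,u(\cdot)):=\int_0^\infty q(x(t),u(t))\,\dif t,
\end{align*}
with running cost
\begin{align*}
q(x,u):=f(y)+f^*(-u)+\langle u,\bar y\rangle .
\end{align*}
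A \textit{global Lyapunov function} for $\dot x=k(x)$ is a $C^1$ function that vanishes at $\bar x$, tends to $+\infty$ at infinity, and at every $x\ne\bar x$ is positive and has a negative derivative along $k$.

\subsection{The main result}

Put $V(x):=D_{\varphi^*}(x,\bar x)$. Theorem~\ref{thm:main} below is \cite[Thm.~1]{TRRB}, with the misprint $D_\varphi(x_0,\bar x)$ read as $D_{\varphi^*}(x_0,\bar x)$. The only preparation is a choice of origin.

\begin{lemma}\label{lem:center}
After translating $x$ and $y$, without changing $u$ or the values of $k$, $q$, and $V$, we may assume that $\bar x=\bar y=0$ and
\begin{align*}
V=\varphi^*,\qquad q(x,u)=f(y)+f^*(-u),
\end{align*}
where $f,f^*,\varphi,\varphi^*$ are nonnegative and vanish at the origin together with their gradients.
\end{lemma}

\begin{proof}
The functions $\tilde f(z):=f(\bar y+z)-f(\bar y)$ and $\tilde\varphi(z):=D_\varphi(\bar y+z,\bar y)$ satisfy the standing assumptions, and their conjugates are
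\begin{align*}
\tilde f^*(v)&=f^*(v)-\langle v,\bar y\rangle+f(\bar y),\\
\tilde\varphi^*(w)&=V(\bar x+w).
\end{align*}
Replacing $(f,\varphi,x,y)$ by $(\tilde f,\tilde\varphi,x-\bar x,y-\bar y)$ gives the two formulas. Each $h\in\{\tilde f,\tilde\varphi\}$ has minimum value $h(0)=0$, so $h^*\ge0=h^*(0)$. All four functions are thus minimal at the origin, and their gradients vanish there.
\end{proof}

\begin{theorem}\label{thm:main}
Let $x_0\in\Reals^n$.
\begin{enumerate}
\item Every control satisfies, for all $t\ge0$,
\begin{align}\label{eq:lower}
\int_0^tq(x(s),u(s))\,\dif s\ge V(x_0)-V(x(t)).
\end{align}
If it is stabilizing, then $J_\infty(x_0,u(\cdot))\ge V(x_0)$.
\item The system $\dot x=k(x)$, $x(0)=x_0$, has a solution, and each maximal solution is defined on $[0,\infty)$. For each of them, the control $u(t)=k(x(t))$ is stabilizing and optimal, with $J_\infty(x_0,u(\cdot))=V(x_0)$. The function $V$ is a global Lyapunov function for this system, and $\bar x$ is globally asymptotically stable.
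\end{enumerate}
\end{theorem}

\begin{proof}
Use the coordinates of Lemma~\ref{lem:center}. Along any trajectory, $V(x(t))$ is locally Lipschitz, and by \eqref{eq:FY}
\begin{align}\label{eq:one}
-\frac{\dif}{\dif t}V(x)=\langle y,-u\rangle\le f(y)+f^*(-u)=q(x,u)
\end{align}
for almost every $t$, with equality when $u=k(x)$. Integration gives \eqref{eq:lower}, and letting $t\to\infty$ completes item 1).

Restricting the supremum that defines $\varphi^*$ to a ball gives
\begin{align}\label{eq:two}
|x|\le\frac{V(x)}{r}+\frac1r\max_{|z|\le r}\varphi(z),\qquad r>0.
\end{align}
The last term tends to zero with $r$, since $\varphi(z)=o(|z|)$. So $x$ is bounded when $V(x)$ is, and $x\to0$ when $V(x)\to0$. In particular, $V$ is radially unbounded and vanishes only at $0$. Its derivative along $k$ is $-q(x,k(x))\le-f(y)$, which is negative for $x\ne0$. Thus $V$ is a global Lyapunov function.

Now take any maximal solution of $\dot x=k(x)$; one exists by Peano's theorem. Since $V$ does not increase along it, \eqref{eq:two} shows that the solution is bounded, hence defined for all $t\ge0$, and also that the origin is stable. From $V(x)=\langle x,y\rangle-\varphi(y)\le\langle x,y\rangle$, $q\ge f(y)$, and \eqref{eq:FY}, we get for $t>0$
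\begin{align}
\frac{\dif}{\dif t}\big[tV(x)\big]&=V(x)-t\,q(x,k(x))\nonumber\\
&\le\langle x,y\rangle-tf(y)\le tf^*(x/t).\label{eq:three}
\end{align}
The last expression tends to zero as $t\to\infty$, because $x(t)$ is bounded and $f^*(v)=o(|v|)$ as $v\to0$. Therefore $tV(x(t))=o(t)$, that is, $V(x(t))\to0$. It follows that $x(t)\to0$, and equality in \eqref{eq:lower} gives $J_\infty(x_0,u(\cdot))=V(x_0)$.
\end{proof}

\begin{remark}
The proof works for every $C^1$ convex $f$ with a unique minimizer, if $f^*$ and $q$ may take the value $+\infty$. Legendre duality was applied to $f$ only to obtain $f^*(v)=o(|v|)$, and this can be seen directly. In centered coordinates, fix $r>0$ and let $m:=\min_{|z|=r}f(z)>0$. Convexity gives $f(z)\ge m|z|/r$ for $|z|\ge r$. Hence $0\le f^*(v)\le r|v|$ whenever $|v|\le m/r$.
\end{remark}

\subsection{Quantitative estimates}

The rate for $V$ in \cite[Thm.~2]{TRRB} requires $f$ to be strongly convex relative to $\varphi$. Freezing the weight in \eqref{eq:three} gives an estimate under the assumptions of Sec.~\ref{ssec:prelim} alone.

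\begin{corollary}
In the coordinates of Lemma~\ref{lem:center}, let $R:=V(x_0)+\max_{|z|\le1}\varphi(z)$. Every solution of \eqref{eq:flow} from $x_0$ satisfies, for all $t\ge0$ and $\tau>0$,
\begin{align*}
V(x(t))\le e^{-t/\tau}V(x_0)+\tau\max_{|v|\le R/\tau}f^*(v).
\end{align*}
The second term tends to zero as $\tau\to\infty$.
\end{corollary}

\begin{proof}
We have $|x(t)|\le R$ by \eqref{eq:two}. As in \eqref{eq:three},
\begin{align*}
V(x)+\tau\frac{\dif}{\dif t}V(x)\le\tau f^*(x/\tau)\le\tau\max_{|v|\le R/\tau}f^*(v).
\end{align*}
Multiply by $e^{t/\tau}$ and integrate. The final claim follows from $f^*(v)=o(|v|)$.
\end{proof}

\subsection{A simple example}

Take $n=1$, $f(y)=y^2/2$, and $\varphi(y)=y^4/4$. Then
\begin{align*}
V(x)=\tfrac34|x|^{4/3},\qquad q(x,u)=\tfrac12\big(|x|^{2/3}+u^2\big),
\end{align*}
and $k(x)=-x^{1/3}$. Along the closed loop, the running cost is $|x(t)|^{2/3}=\max\{|x_0|^{2/3}-2t/3,\,0\}$, whose integral is indeed $V(x_0)$. This example meets all the deterministic hypotheses of \cite{TRRB}. Yet $k$ is not locally Lipschitz, and $V$ is not $C^2$, contrary to \cite[Lemma~1]{TRRB}. The proof above uses neither property.

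\section{The stochastic problem}

Mirror Langevin dynamics at temperature $\eps>0$ is the case $u_s=k(X_s)$ of the controlled equation
\begin{align}\label{eq:sde}
\dif X_s=u_s\,\dif s+\sigma(X_s)\,\dif W_s ,
\end{align}
where $\sigma(x):=\sqrt{2\eps(\nabla^2\varphi^*(x))^{-1}}$. Here $W$ is a standard Brownian motion in $\Reals^n$ relative to a filtration $(\mathcal F_s)$ satisfying the usual conditions. We write $Y_s:=\nabla\varphi^*(X_s)$.

\subsection{Some preliminaries}

We add the hypotheses of \cite[Sec.~III-A]{TRRB}: $\nabla f$ is Lipschitz, $\varphi$ is $C^2$ and $\alpha$-strongly convex for some $\alpha>0$, and $\sqrt{\nabla^2\varphi}$ is Lipschitz. Centering as in Lemma~\ref{lem:center} preserves them.

By the inverse function theorem, $\varphi^*$ is $C^2$ and $\nabla^2\varphi^*(x)=(\nabla^2\varphi(y))^{-1}\preceq\alpha^{-1}I$. So $y$, $k(x)$, and $\sigma(x)=\sqrt{2\eps\nabla^2\varphi(y)}$ are Lipschitz functions of $x$. In centered coordinates, strong convexity gives $V(x)=\langle x,y\rangle-\varphi(y)\ge\frac\alpha2|y|^2$. Since $\sigma(x)$ grows at most linearly in $|y|$, there is a constant $C$ such that
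\begin{align}\label{eq:growth}
|\sigma(x)y|\le C\big(1+V(x)\big),\qquad x\in\Reals^n .
\end{align}

Besides It\^o's formula, we use two standard facts. An It\^o equation with globally Lipschitz, time-independent coefficients has a unique strong solution \cite[\S5.2]{KS}. If $\theta$ is bounded and progressively measurable, then
\begin{align}\label{eq:exp}
M_s:=\exp\Big(\int_t^s\langle\theta_r,\dif W_r\rangle-\frac12\int_t^s|\theta_r|^2\,\dif r\Big)
\end{align}
is a martingale for $s\ge t$ \cite[\S3.5]{KS}.

\subsection{A finite-horizon optimal control problem}

Fix $T>0$. A measurable feedback $u_s=u(X_s,s)$ is \textit{admissible} if \eqref{eq:sde} has a unique strong solution up to time $T$ from each deterministic initial condition. As usual, the notion of a solution includes almost sure integrability of the drift in time. No moment condition is imposed. For the solution with $X_t=x$, the cost is
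\begin{align*}
J(x,t;u(\cdot)):=\Ex\Big[\int_t^Tq(X_s,u_s)\,\dif s+V(X_T)\Big],
\end{align*}
and the value function is its infimum over admissible controls.

\subsection{The main result}

Let $g(x,u):=q(x,u)+\langle\nabla V(x),u\rangle$ be the slack in \eqref{eq:one}. It is nonnegative, and it vanishes exactly when $u=k(x)$. The last sentence of the next theorem is \cite[Thm.~3]{TRRB}, with $\nabla\varphi$ in the feedback stated there read as $\nabla\varphi^*$.

\begin{theorem}
Every admissible control satisfies the following identity in $[0,\infty]$:
\begin{align}
J(x,t;u(\cdot))&=V(x)+\eps n(T-t)\nonumber\\
&\qquad+\Ex\int_t^Tg(X_s,u_s)\,\dif s.\label{eq:identity}
\end{align}
The value function is therefore $V(x)+\eps n(T-t)$, and the feedback $k$ is admissible and optimal.
\end{theorem}

\begin{proof}
Use centered coordinates, and let $q_s$ and $g_s$ be the values of $q$ and $g$ at $(X_s,u_s)$. The difference $g_s-q_s=\langle Y_s,u_s\rangle$ is integrable on almost every path, since $Y$ is continuous. So if $\int_t^Tq_s\,\dif s=\infty$ with positive probability, both sides of \eqref{eq:identity} are infinite. Otherwise, set
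\begin{align*}
Z_s:=1+V(X_s)+\int_t^sq_r\,\dif r,\qquad\theta_s:=\frac{\sigma(X_s)Y_s}{Z_s}.
\end{align*}
Then $|\theta_s|\le C$, by \eqref{eq:growth} and $q\ge0$. Since $\frac12\operatorname{tr}(\sigma^2\nabla^2V)=\eps n$, It\^o's formula gives the linear equation
\begin{align*}
\dif Z_s=(\eps n+g_s)\,\dif s+Z_s\langle\theta_s,\dif W_s\rangle .
\end{align*}
With $M$ as in \eqref{eq:exp}, the product rule yields $\dif(Z_s/M_s)=M_s^{-1}(\eps n+g_s)\,\dif s$. Hence
\begin{align*}
Z_T=M_T\big(1+V(x)\big)+\int_t^T\frac{M_T}{M_s}(\eps n+g_s)\,\dif s .
\end{align*}
Every term is nonnegative, and $\Ex[M_T/M_s\mid\mathcal F_s]=1$. Taking expectations and applying Tonelli's theorem proves \eqref{eq:identity}. Finally, $k$ is admissible because $k$ and $\sigma$ are Lipschitz, and it makes the last term of \eqref{eq:identity} vanish.
\end{proof}

\section{Conclusion and future directions}

The deterministic principle comes down to three uses of the definition of the convex conjugate. Inequality \eqref{eq:one} bounds the cost, \eqref{eq:two} bounds the state, and \eqref{eq:three} forces convergence. The stochastic principle follows from the first of these and an integrating factor. It would be interesting to find a counterpart of \eqref{eq:three} for the games studied in \cite{PLZ1,PLZ2}, where there is no single objective whose conjugate could play the role of $f^*$.

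\end{document}
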